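# Inconsistency of the Minimum p-Value Rule for Counting Clusters with Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Generalized SigClust embeds the data in $r$ dimensions by multidimensional scaling (MDS) and reports the number of clusters whose cluster index has the smallest $p$-value. The consistency of this rule was left open. We show that it is inconsistent, and we locate the boundaries at which it fails. We work with Euclidean distances, exact $k$-means, and Gaussian mixtures whose signal-to-noise ratio (SNR) is of larger order than $1+d/n$ and whose centers span $q\le r$ dimensions.

For fitted $p$-values and collinear centers, the limit of the rule does not depend on the SNR. Three equal clusters at $0,a,4a$ are miscounted however large $a$ is. For exact $p$-values and equal spherical clusters, the rule is consistent if $r=q$. If $r>q$ and enough candidates are compared, it has a phase transition in $d/n$. Beyond the transition it needs an SNR exponential in $n$, and we find the exponent. With two clusters, $r=2$ and candidates $2,3,4$, the transition is at $d/n\approx5.27$. A geometrically penalized cluster index is consistent in all these settings.

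**KEYWORDS:** Cluster index; High-dimension low-sample size data; Large deviations; Number of clusters; Quantization

## 1. Introduction

A cluster analysis raises two inferential questions: whether the data contain more than one group, and how many groups there are. It is tempting to answer both with one device, by testing a single cluster against $k$ clusters for several $k$ and keeping the most significant result. When the groups are well separated, however, several of these $p$-values are extremely small. Their order then depends on features of the null distribution that are irrelevant to level and power.

Tests based on the within-cluster sum of squares go back to Engelman and Hartigan (1969), with limit theory by Hartigan (1978) and Bock (1985). Liu et al. (2008) adapted them to high dimensions under the name SigClust. Chakravarti, Balakrishnan, and Wasserman (2019) analyzed the power of the two-means test in fixed dimension. Shen, Bhamidi, and Liu (2024) applied SigClust to a classical MDS embedding. For two Gaussian clusters, they proved that the power tends to one when the SNR dominates $\max(\log n,d/n)$. They also proposed the minimum $p-$value rule for the number of clusters, and posed its consistency as an open problem.

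Other rules built from the same sums of squares include those of Marriott (1971), Krzanowski and Lai (1988), and Tibshirani, Walther, and Hastie (2001). The closest theory is that of Sugar and James (2003), who used rate-distortion bounds to justify their jump method for separated mixtures. These works do not compare $p$-values across $k$ or account for an estimated embedding. We know of no earlier limit theorem for the minimum $p$-value rule.

This article answers the open problem negatively. The power guarantees for testing do not extend to counting, for two different reasons.

The first concerns the *fitted* $p$-value, a normal approximation that is used in practice. For collinear centers it saturates, so that further separation adds no evidence for the correct number. For $K$ equal and equally spaced clusters, the estimate stays below an absolute constant however large $K$ is.

The second appears when the approximation is replaced by the *exact* $p$-value. Even for spherical clusters, every superfluous MDS coordinate has variance about $(1+\sqrt{d/n})^2$. The embedding therefore elongates the clusters, and the exact $p$-value rewards splitting them. The contrast between the two $p$-values is an instance of the distinction between approximate and exact slopes (Bahadur 1967).

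Section 2 describes the model and the rule. Section 3 states the results, Section 4 works out examples, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Notation

For a matrix $Y$ with rows $y_1,\dots,y_n$, let
$$W_k(Y)=\min_{|C|\le k}\frac1n\sum_{i=1}^n\min_{c\in C}\|y_i-c\|^2,\qquad CI_k(Y)=\frac{W_k(Y)}{W_1(Y)}.$$
The minimum is always the global one. Let $D_k(S)$ be the population analogue of $W_k$ for $N(0,S)$.

For a scalar $\xi\sim N(0,1)$, the optimal set of $k$ centers is unique (Graf and Luschgy 2000, Theorem 5.1). Let $e_k$ be $\xi$ minus its nearest center, and put $v_k=Ee_k^2$. Thus $v_1=1$ and $v_2=1-2/\pi$.

We write $\|\cdot\|$ for the operator norm of a matrix and $\sigma_j$ for its $j$th largest singular value. Limits of random quantities are in probability as $n\to\infty$.

### 2.2. Problem Formulation

The observations are
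$$x_i=a\,\theta_{\ell_i}+z_i\in\mathbb R^d,\qquad z_i\sim N(0,\Sigma),\qquad P(\ell_i=j)=w_j>0\quad(j\le K),$$
with all labels and errors independent. The points $\theta_1,\dots,\theta_K$ are distinct. After a translation and rotation, they span the first $q$ coordinates and $\sum_jw_j\theta_j=0$. Let $b_1\ge\dots\ge b_q>0$ be the nonzero eigenvalues of $\sum_jw_j\theta_j\theta_j^T$, and put $\kappa=\sum_jb_j/b_1$.

Let $c_k$ be the population cluster index of the discrete law $\sum_jw_j\delta_{\theta_j}$. It is positive for $k<K$ and zero for $k\ge K$. The embedding dimension is $r$, and the largest candidate number of clusters is $M$.

**Assumption A.** The quantities $K,M,r,w_j,\theta_j$ are fixed, with $2\le K\le M$ and $q\le r\le d$. The matrix $\Sigma$ is positive definite with $\|\Sigma\|=1$. Moreover,
$$d/n\to\gamma\in[0,\infty],\qquad a^2/(1+d/n)\to\infty .$$

For two equal clusters with $\theta_j=\pm1$, the SNR of Shen, Bhamidi, and Liu (2024) is $a^2$. The conditions of either of their Theorems 3.5 and 3.6 imply $a^2/(1+d/n)\to\infty$.

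### 2.3. Generalized MDS-based SigClust

Let $\widetilde X$ be the centered data matrix, and let $V$ contain its first $r$ right singular vectors. Classical MDS returns $Y=\widetilde XV$, with covariance
$$\Lambda=Y^TY/n=\mathrm{diag}(\lambda_1,\dots,\lambda_r).$$
The reference sample $Z^*$ has $n$ independent $N(0,\Lambda)$ rows and is simulated $N_{sim}$ times. There are three versions of the $p$-value.

- The *percentile* $p$-value is the fraction of simulated indices below $CI_k(Y)$.
- The *exact* $p$-value is its limit as $N_{sim}\to\infty$, namely $p_k^E=P\{CI_k(Z^*)\le CI_k(Y)\mid Y\}$.
- The *fitted* $p$-value is $p_k^F=\Phi\{(CI_k(Y)-\widehat\mu_k)/\widehat s_k\}$, where $\widehat\mu_k$ and $\widehat s_k$ are the mean and standard deviation of the simulated indices.

Let $\widehat K^E$ and $\widehat K^F$ minimize the last two over $2\le k\le M$.

## 3. Theoretical Properties

We start with fitted $p$-values.

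**Theorem 3.1 (Fitted p-Values).** Suppose that Assumption A holds, $q=1$, and $N_{sim}\to\infty$. Put $\tau_k^2=Ee_k^4-3v_k^2$. Then for $2\le k\le M$ we have $\tau_k>0$ and
$$-\frac{\Phi^{-1}(p_k^F)}{\sqrt n}\to\frac{v_k-c_k}{\tau_k}.\tag{1}$$
Hence $\widehat K^F$ maximizes the right side with probability tending to one.

The limit does not involve $a$. Even a perfect fit, $c_k=0$, scores only $v_k/\tau_k$. This is the inverse square root of the excess kurtosis of the quantization error.

**Corollary 3.2.** In the setting of Theorem 3.1, let the weights be equal.

(a) Let $K=3$, with centers at $0,a,La$ up to translation, where $L\ge2$. There is an explicit constant $L_*\approx3.14$ with the following property. If $L>L_*$, then $P(\widehat K^F=3)\to0$ for every $M\ge3$. If $L<L_*$ and $M=3$, then $P(\widehat K^F=3)\to1$.

(b) There is an absolute constant $k_0$ such that, for equally spaced centers and all $K,M,r$, we have $P(\widehat K^F\le k_0)\to1$.

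*Remark 1.* Percentile $p$-values with fixed $N_{sim}$ do not help. For two clusters, and also for three equal and equally spaced clusters, $c_k<v_k$ for every $k\ge2$. The simulated indices converge to $v_k$, so in both models all percentile $p$-values vanish with probability tending to one. No fixed rule for breaking ties is correct in both.

For exact $p$-values we need the extreme lower tail of the cluster index. The estimate must be uniform in the covariance, since $\Lambda$ can be very ill conditioned.

**Theorem 3.3 (Lower Tail of the Cluster Index).** Fix $r\ge1$ and $k\ge2$. Let $Z^*$ have $n$ independent Gaussian rows with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$. If $n\to\infty$ and $c=c(n)\to0$ through positive values, at any rate, then uniformly in the eigenvalues,
$$\log P\{CI_k(Z^*)\le c\}=n\log k-\frac{n-k}{2}\sum_{j=1}^r\log\Big(1+\frac{\lambda_j}{c\lambda_1}\Big)+o(n).$$

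To state the consequence, let $m=r-q$ be the number of superfluous coordinates. Put $\omega_n=(1+\sqrt{d/n})^2$ if $m>0$, and $\omega_n=1$ if $m=0$. Let
$$\rho=\lim\omega_n^{-1}\in[0,1],\qquad S_\rho=\mathrm{diag}(\rho I_q,I_m).$$
For $k\ge K$, define
$$Q_k(S)=\min_{\substack{k_1+\dots+k_K=k\\ k_j\ge1}}\ \sum_{j=1}^Kw_jD_{k_j}(S).$$
With $Q_k=Q_k(S_\rho)$, define
$$\Gamma_k=\log k+\frac q2\log Q_k-\frac m2\log\Big(1+\frac{\kappa}{Q_k}\Big).\tag{2}$$

**Theorem 3.4 (Exact p-Values).** Suppose that Assumption A holds, $\Sigma=I_d$, $M>K$, and
$$n^{-1}\log(a^2/\omega_n)\to\eta\in[0,\infty].$$
If $\eta<\infty$, then with probability tending to one, $\widehat K^E$ is a minimizer of $\Gamma_k+qk\eta/2$ over $K\le k\le M$. Moreover, put
$$\eta_*=\max_{K<k\le M}\frac{2(\Gamma_K-\Gamma_k)}{q(k-K)}.$$
Then $P(\widehat K^E=K)\to1$ if $\eta>\eta_*$, and $P(\widehat K^E>K)\to1$ if $\eta<\eta_*$.

If $\eta_*<0$, Assumption A is enough for consistency. If $\eta_*>0$, the critical SNR is $\omega_n\exp\{(\eta_*+o(1))n\}$. Both cases occur for equal spherical clusters.

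**Corollary 3.5.** In the setting of Theorem 3.4, let the weights be equal.

(a) If $r=q$ or $\gamma=0$, then $\eta_*<0$ for every $M$.

(b) If $r>q$, then $\eta_*$ is a continuous and strictly increasing function of $\gamma\in[0,\infty]$. For all sufficiently large $M$, it has a unique zero $\gamma_*\in(0,\infty)$. Thus, when $\eta=0$, the rule is consistent for $\gamma<\gamma_*$ and overestimates for $\gamma>\gamma_*$.

(c) Let $r>q$, $\gamma=\infty$ and $\eta=0$. For every $\epsilon>0$ and all sufficiently large $M$,
$$P\{\widehat K^E\ge(1-\epsilon)M\}\to1 .$$

For every $r\ge2$, part (c) applies to the spherical two-cluster model in the regime of Theorem 3.6 of Shen, Bamidi, and Liu (2024). At any SNR that is subexponential in $n$, a large $M$ makes the exact rule return nearly the largest number it is offered.

*Remark 2.* When $r=q$, criterion (2) equals $(r/2)\log(k^{2/r}Q_k)$. For $\eta=0$, the exact rule then minimizes the quantity whose successive differences were used by Krzanowski and Lai (1988).

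The cluster indices themselves contain enough information to count. Let $\widetilde K_\beta$ minimize $\beta^kCI_k(Y)$ over $2\le k\le M$.

**Theorem 3.6 (A Consistent Rule).** If $\beta\ge\pi/(\pi-2)\approx2.752$ is fixed, then $P(\widetilde K_\beta=K)\to1$ under Assumption A, for all weights and covariances. If $1<\beta<\pi/(\pi-2)$, this fails for some model satisfying Assumption A.

## 4. Examples

In these examples $\Sigma=I_d$. The numbers come from evaluating (2), and no simulation is involved. We use
$$D_2(S)=\mathrm{tr}\,S-(2/\pi)\|S\|.$$
This holds because two centroids lie on a line through the mean, and the best split along a unit vector $u$ removes variance $(2/\pi)u^TSu$.

### 4.1. Two Equal Clusters

Take $K=2$, $r=2$ and $M=4$. Then $q=m=\kappa=1$ and
$$e^{2\Gamma_k}=\frac{k^2Q_k^2}{1+Q_k},\qquad Q_2=1+\rho,\qquad Q_3=1+\rho-\frac1\pi .$$
For $\rho\le1/4$ we have $Q_4=\rho+v_2$, because the allocation $(3,1)$ removes at most $(1+\rho)/2<2/\pi$.

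At $\rho=0$ we get $(\Gamma_2,\Gamma_3,\Gamma_4)\approx(0.347,0.456,0.219)$. Each difference $\Gamma_k-\Gamma_2$ is decreasing in $\gamma$ (Section A.5), so $k=3$ is never a minimizer. The transition between 2 and 4 occurs when
$$4(\rho+v_2)^2(2+\rho)=(1+\rho)^2(1+\rho+v_2).$$
This gives $\rho\approx0.092$ and $\gamma_*\approx5.27$. When $d/n\to\infty$, we have $\eta_*=\Gamma_2-\Gamma_4\approx0.128$.

### 4.2. Four Equal Clusters

Take $r=4$ and $M=5$, the tuning of the multi-cancer analysis in Shen, Bhamidi, and Liu (2024). Consider any four equal clusters whose centers are not coplanar. At $\gamma=\infty$,
$$\Gamma_5-\Gamma_4<\log\frac54+\frac32\log\Big(1-\frac1{2\pi}\Big)<0 .$$
Hence $\widehat K^E\to5$ when $\eta=0$.

### 4.3. Unequal Weights

The equal weights in Corollary 3.5(a) cannot be made arbitrary. Take $K=2$, $r=1$ and $M=3$, and let $w$ be the larger weight. Then $e^{2\Gamma_2}=4$ and $e^{2\Gamma_3}=9(1-2w/\pi)$. For $\eta=0$ and every $\gamma$, the exact rule is consistent if $w<5\pi/18\approx0.873$, and selects three clusters if $w>5\pi/18$.

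## 5. Discussion

A powerful test for clustering need not yield a consistent count. The fitted rule can merge arbitrarily distant clusters. The exact rule can split spherical ones because of the shape that MDS gives them. Theorem 3.6 suggests using SigClust to decide whether to cluster, and then minimizing $3^kCI_k$.

The results are asymptotic and assume global $k$-means optimization. They do not conflict with the favorable simulations of Shen, Bhamidi, and Liu (2024), which use fitted $p$-values and, for $K>2$, noncollinear centers. We have not determined the limit of the fitted rule for such centers, where optimal Gaussian quantizers need not be unique. Non-Euclidean dissimilarities and the case $r<q$ are also not covered.

## Appendix: Proofs

### A.1. Preliminaries

The function $\sqrt{nW_k}$ is the Frobenius distance to the set of matrices with at most $k$ distinct rows, so it is 1-Lipschitz. Likewise, the square root of the quantization error of a law is 1-Lipschitz in quadratic Wasserstein distance.

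We use the following published facts.

**(F1)** The extreme singular values of an $n\times d$ standard Gaussian matrix $G$ lie in $[\,|\sqrt n-\sqrt d|-t,\ \sqrt n+\sqrt d+t\,]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Hence $\|GG^T-dI\|=O_P(n+\sqrt{nd})$. Together with the law of Marchenko and Pastur (1967) when $0<\gamma<\infty$, this gives $\sigma_j(G)/(\sqrt n+\sqrt d)\to1$ for every fixed $j\le d$.

**(F2)** As $k\to\infty$, $k^{2/m}D_k(I_m)$ has a finite positive limit. The empirical law of the $k$ optimal centers for $N(0,1)$ converges weakly to $N(0,3)$ (Graf and Luschgy 2000, Theorems 6.2 and 7.5).

**(F3)** If laws converge in quadratic Wasserstein distance to a law with a unique optimal set of $k$ distinct centers, then their optimal centers converge to that set (Pollard 1982).

We also need the strict form of Shannon's bound,
$$D_j(I_r)>r\,j^{-2/r}\qquad(j\ge2).\tag{3}$$
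To verify it, let $\xi\sim N(0,I_r)$, let $T$ be its cell in an optimal quantizer, and let $h$ be differential entropy. Then $\log j\ge h(\xi)-h(\xi\mid T)$. Each conditional law is supported in a half-space and so is not Gaussian. The maximum entropy property and Jensen's inequality give $h(\xi\mid T)<(r/2)\log\{2\pi eD_j(I_r)/r\}$, which proves (3).

Finally, considering each principal coordinate separately gives
$$D_j(S)\ge v_j\,\mathrm{tr}\,S\ge j^{-2}\,\mathrm{tr}\,S.\tag{4}$$

### A.2. The MDS Embedding

Let $P_\perp$ project onto the orthogonal complement of the $K$ label indicators in $\mathbb R^n$. Put $R=P_\perp Y$ and $S_n=R^TR/n$, the within-label covariance of the embedding.

**Lemma A.1.** Under Assumption A the following hold.

(a) $\lambda_j/a^2\to b_j$ for $j\le q$, $\lambda_j/a^2\to0$ for $j>q$, and $CI_k(Y)\to c_k$.

(b) $W_k(Y)/Q_k(S_n)\to1$ for $K\le k\le M$.

(c) If $\Sigma=I_d$, then $\lambda_j/\omega_n\to1$ for $q<j\le r$, and $S_n/\omega_n\to S_\rho$.

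*Proof of (a).* Write $\widetilde X=A+E$ for the centered signal and noise. The matrix $A$ has rank at most $q$, and $\sigma_j(A)^2/(na^2)\to b_j$. By (F1), $\|E\|=o_P(a\sqrt n)$. Weyl's inequality gives the limits of the $\lambda_j$, and also
$$\|YV^T-A\|\le\sigma_{r+1}(\widetilde X)+\|E\|\le2\|E\|.$$
The matrix on the left has bounded rank, so its Frobenius norm is $o_P(a\sqrt n)$. The Lipschitz property gives $CI_k(Y)\to c_k$. It also follows that the label means $\bar y_j$ are at least $\delta a$ apart with probability tending to one, for a fixed $\delta>0$.

*Proof of (b).* Put $s^2=\mathrm{tr}\,S_n$. Since $R=P_\perp EV$, we have $s=o_P(a)$.

We use left-spherical invariance, as in Läuter, Glimm, and Kropf (1998). Given the labels, the law of $\widetilde X$ is invariant under orthogonal maps of $\mathbb R^n$ that fix the label indicators. These maps leave $V$ unchanged. Thus $R$ has the same law as
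$$G(G^TG/n)^{-1/2}S_n^{1/2},$$
where $G$ is $P_\perp$ times an independent $n\times r$ standard Gaussian matrix.

Within each label, the empirical law of the rows of $G(G^TG/n)^{-1/2}$ converges to $N(0,I_r)$ in quadratic Wasserstein distance. This has two consequences. First, the $j$-means error within each label is $D_j(S_n)+o_P(s^2)$. Second, by uniform integrability and $a/s\to\infty$,
$$\frac1n\sum_i\|R_i\|^2\,1\{\|R_i\|>\delta a/8\}=o_P(s^2).\tag{5}$$
Quantizing the labels separately gives $W_k(Y)\le Q_k(S_n)+o_P(s^2)$.

Conversely, take optimal centers for $Y$ and allocate each to its nearest label mean. Because $W_k(Y)\le s^2$, each label contains a point whose residual and distance to a center are both $O_P(s)$. Each $\bar y_j$ therefore has an allocated center within $O_P(s)$. Centers allocated elsewhere are at least $\delta a/2$ from $\bar y_j$.

Hence, with probability tending to one, every point with $\|R_i\|\le\delta a/8$ uses a center allocated to its own label. By (5), reassigning the other points to their own labels costs $o_P(s^2)$. So $W_k(Y)\ge Q_k(S_n)-o_P(s^2)$. Since $Q_k(S_n)\ge s^2/M^2$ by (4), part (b) follows.

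*Proof of (c).* For $q<j\le r$ we have $\sigma_j(P_\perp E)\le\sigma_j(\widetilde X)\le\|E\|$. Then (F1) gives $\lambda_j/\omega_n\to1$.

Split the columns after the first $q$, writing $E=(E_1,E_2)$, $\widetilde X=(X_1,E_2)$ and $Y=(Y_1,Y_2)$. Write $Y_i=U_i\Delta_i$, where $U_i$ contains left singular vectors and $\Delta_i$ the singular values. Let $V_{11}$ and $V_{21}$ be the upper and lower blocks of the first $q$ columns of $V$. Then $V_{21}=E_2^TU_1\Delta_1^{-1}$ has norm $o_P(1)$, so $V_{11}^TV_{11}\to I_q$.

Let $J$ be the centering matrix. By (F1), $E_2E_2^T=(d-q)J+\Xi$ with $\|\Xi\|=O_P(n+\sqrt{nd})$. Substituting in $Y_1=X_1V_{11}+E_2V_{21}$ gives
$$Y_1\{I-(d-q)\Delta_1^{-2}\}=X_1V_{11}+\Xi U_1\Delta_1^{-1}.$$
The factor in braces tends to $I$. The last term has norm $O_P\{(\sqrt n+\sqrt d)/a\}=o_P(\sqrt n)$. Hence
$$P_\perp Y_1=P_\perp E_1V_{11}+o_P(\sqrt n),\tag{6}$$
and the upper left block of $S_n$ tends to $I_q$. This finishes the case $m=0$.

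Let $m>0$. We have $\|X_1^TU_2\|\le\sigma_{q+1}(\widetilde X)=o_P(a\sqrt n)$, while $\sigma_q(X_1)$ has order $a\sqrt n$. So the projection of $U_2$ on the column space of $X_1$ is $o_P(1)$.

Given $X_1$ and the labels, the law of $U_2U_2^T$ is invariant under orthogonal maps that fix this column space and the constant vector pointwise. Consequently, $U_2$ has projection $o_P(1)$ on any subspace of bounded dimension determined by $X_1$ and the labels. Apply this to the span of the label indicators and the columns of $P_\perp E_1$. With (6), it shows that the lower right block of $S_n$ is $\omega_n(I_m+o_P(1))$ and that the off-diagonal block is $o_P(\sqrt{\omega_n})$. ∎

### A.3. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* The cluster index is scale invariant. By Lemma A.1(a) and a subsequence argument, it suffices to study reference samples with deterministic covariances $\Lambda_n\to\Lambda_0=\mathrm{diag}(1,0,\dots,0)$, where $\|\Lambda_n\|=1$.

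Let $P=N(0,I_r)$, let $P_n$ be its empirical measure, and put $f_{C,\Lambda}(x)=\min_{c\in C}\|\Lambda^{1/2}x-c\|^2$. On bounded parameter sets these functions are Lipschitz in $(C,\Lambda^{1/2})$, with constant $O(1+\|x\|^2)$. They therefore form a Donsker class (van der Vaart 1998, Example 19.7).

Let $\widehat C_n$ and $C_n$ be empirical and population minimizers at $\Lambda_n$. By (F3), both converge to the optimal set $C_0$ on the first axis. Also,
$$(P_n-P)f_{\widehat C_n,\Lambda_n}\le W_k(Z^*)-D_k(\Lambda_n)\le(P_n-P)f_{C_n,\Lambda_n}.$$
By asymptotic equicontinuity, both bounds equal $(P_n-P)f_{C_0,\Lambda_0}+o_P(n^{-1/2})$. The same holds for $k=1$. The delta method gives
$$\sqrt n\,\{CI_k(Z^*)-D_k(\Lambda_n)/\mathrm{tr}\,\Lambda_n\}\Rightarrow N\big(0,\ E(e_k^2-v_k\xi^2)^2\big).$$
The variance is positive because $e_k^2/\xi^2\to1>v_k$ as $|\xi|\to\infty$. Gaussian integration by parts and the centroid condition give
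$$E(\xi^2-1)e_k^2=2E\xi e_k=2v_k .$$
So $E\xi^2e_k^2=3v_k$, and the variance equals $\tau_k^2$.

Both $\sqrt{W_k}$ and $\sqrt{W_1}$ are $n^{-1/2}$-Lipschitz functions of a standard Gaussian matrix. In addition, $P(W_1<1/2)$ is exponentially small and $0\le CI_k\le1$. Gaussian concentration thus gives $E(CI_k-ECI_k)^4=O(n^{-2})$. It follows that $n\,\mathrm{var}(CI_k)\to\tau_k^2$. By Chebyshev's inequality, $n\widehat s_k^2\to\tau_k^2$ and $\widehat\mu_k\to v_k$ as $n,N_{sim}\to\infty$. Since $CI_k(Y)\to c_k$, (1) follows. ∎

*Proof of Corollary 3.2(a).* Put $g_k=\xi^2-e_k^2$ and $G_k=1-v_k$. The identity above gives $\tau_k^2=Eg_k^2-3G_k^2$.

For $k=2$ we have $g_2=2\sqrt{2/\pi}\,|\xi|-2/\pi$, so
$$\tau_2^2=8/\pi-24/\pi^2\approx0.1148 .$$
For $k=3$ the centers are $0,\pm2t$, where $\phi(t)=2t\{1-\Phi(t)\}$ and $t\approx0.6120$ (Max 1960). Then $g_3=4t(|\xi|-t)_+$, and integration gives
$$G_3=4t\phi(t)\approx0.8098,\qquad\tau_3^2=4G_3(1-t^2)-3G_3^2\approx0.0586 .$$

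For the centers $0,1,L$ we have $c_3=0$ and $c_2=3/\{4(L^2-L+1)\}$. By (1), the limiting score of $k=2$ exceeds that of $k=3$ exactly when
$$\frac{3}{4(L^2-L+1)}<v_2-\frac{v_3\tau_2}{\tau_3}\approx0.097 .$$
Equality defines $L_*$. For $L=4$, the two scores are about $0.90$ and $0.79$.

*Proof of Corollary 3.2(b).* Splitting the centers as evenly as possible gives $c_2\le1/4$. The score of $k=2$ is therefore at least $(v_2-1/4)/\tau_2>1/3$. The score of any $k$ is at most $v_k/\tau_k$, so it suffices to show that $v_k/\tau_k\to0$.

We use the distortion mismatch idea of Graf, Luschgy, and Pagès (2008). Fix $t>0$, and let $N$ be the number of optimal centers in $[t,t+1]$. They cut this interval into at most $N+1$ pieces. On each piece, $|e_k|$ is at least the distance to the endpoints. By convexity,
$$Ee_k^4\ge\frac{\phi(t+1)}{80(N+1)^4}.$$
By (F2), $\limsup_kN/k\le e^{-t^2/6}$. Hence
$$\liminf_kk^4Ee_k^4\ge\phi(t+1)e^{2t^2/3}/80 .$$
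The right side is unbounded in $t$. Since $v_k=O(k^{-2})$, we conclude that $Ee_k^4/v_k^2\to\infty$. ∎

### A.4. Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Take the covariance diagonal with $\lambda_1=1$, and put
$$\Pi=\prod_{j=1}^r(1+\lambda_j/c)^{-(n-k)/2}.$$
Fix a surjective labeling $\psi:\{1,\dots,n\}\to\{1,\dots,k\}$. Its within-cluster and between-cluster sums of squares are
$$\mathcal W_\psi=\sum_j\lambda_j\alpha_j,\qquad\mathcal B_\psi=\sum_j\lambda_j\zeta_j,$$
where $\alpha_j\sim\chi^2_{n-k}$ and $\zeta_j\sim\chi^2_{k-1}$ are all independent. These laws do not depend on $\psi$. The number of such labelings is between $k^{n-k}$ and $k^n$.

*Upper bound.* If $CI_k\le c$, then $\mathcal B_\psi\ge(1-c)\mathcal W_\psi/c$ for some $\psi$. Let $t=1-1/n$. For each $\psi$, this event has probability at most
$$Ee^{t\mathcal B_\psi/2}\,Ee^{-t(1-c)\mathcal W_\psi/(2c)}\le n^{rk/2}\{t(1-c)\}^{-rn/2}\,\Pi=e^{o(n)}\Pi .$$
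A union bound completes this direction.

*Lower bound.* We show that the union bound loses only a factor $e^{o(n)}$. Let $\mu_1,\dots,\mu_k$ be the cluster means of the first coordinate. Define
$$\mathcal E_\psi=\{\mathcal W_\psi\le c\zeta_1\}\cap\Big\{\min_{i\ne j}(\mu_i-\mu_j)^2\ge\delta\zeta_1/n\Big\}.$$
This event implies $CI_k\le c$.

The second condition depends only on the direction of the between-cluster Gaussian vector, so it is independent of the first. Each $\mu_i-\mu_j$ is normal with variance at least $1/n$, and $\zeta_1$ has a fixed law. The second condition thus has probability at least $1/2$ for a small $\delta=\delta(k)$.

The usual lower bound on Mills' ratio gives
$$P(\zeta_1\ge x)\ge P(\chi_1^2\ge x)\ge C^{-1}n^{-1/2}e^{-(1+1/n)x/2}$$
for all $x\ge0$, with an absolute constant $C$. Substituting $x=\mathcal W_\psi/c$ and taking expectations yields $P(\mathcal E_\psi)\ge e^{-o(n)}\Pi$.

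It remains to bound the number of events $\mathcal E_\psi$ that can occur together. Let $z$ be the first column of $Z^*$, and let $T$ be its centered sum of squares. Let $f_\psi$ replace each entry of $z$ by its cluster mean. On $\mathcal E_\psi$ we have $\zeta_1\le T\le2\zeta_1$. So $\|z-f_\psi\|^2\le cT$, and the $k$ values of $f_\psi$ are at least $h=\{\delta T/(2n)\}^{1/2}$ apart.

Fix one $\psi'$ for which $\mathcal E_{\psi'}$ occurs. If $\mathcal E_\psi$ also occurs, then $\|f_\psi-f_{\psi'}\|^2\le4cT$. The two vectors therefore differ by at least $h/2$ at no more than $32cn/\delta$ indices. At every other index $i$, $f_\psi(i)$ is the value of $f_\psi$ nearest to $f_{\psi'}(i)$, so $\psi(i)$ is a function of $\psi'(i)$. The number of possible $\psi$ is at most
$$k^k\sum_{j\le32cn/\delta}\binom njk^j=e^{o(n)} .$$
Hence $P(\bigcup_\psi\mathcal E_\psi)\ge e^{-o(n)}k^n\Pi$. None of the error terms depends on the eigenvalues. ∎

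*Proof of Theorem 3.4.* Let $k\ge K$. Then $CI_k(Y)\to0$, so Theorem 3.3 applies conditionally on $Y$. We have
$$\frac{\lambda_j}{CI_k(Y)\lambda_1}=\frac{\mathrm{tr}\,\Lambda}{\lambda_1}\cdot\frac{\lambda_j}{W_k(Y)}.$$
By Lemma A.1, $\mathrm{tr}\,\Lambda/\lambda_1\to\kappa$ and $W_k(Y)/\omega_n\to Q_k>0$. The displayed ratio is thus $(1+o_P(1))\kappa b_ja^2/(\omega_nQ_k)$ for $j\le q$. It tends to $\kappa/Q_k$ for $j>q$.

Put $L_n=\log(a^2/\omega_n)$, which tends to infinity. We obtain
$$\frac1n\log p_k^E=\Gamma_k+\frac{qk}{2n}L_n-\frac q2L_n-\frac12\sum_{j\le q}\log(\kappa b_j)+o_P(1).\tag{7}$$
In particular, $n^{-1}\log p_K^E\to-\infty$.

For $k<K$, we have $CI_k(Y)\to c_k>0$. The bound $P(\mathcal E_\psi)\ge e^{-o(n)}\Pi$ holds for every $c\in(0,1)$, and gives $p_k^E\ge e^{-O_P(n)}$. These $k$ are therefore selected with probability tending to zero. For $k>K$, (7) gives
$$\frac1n\log\frac{p_k^E}{p_K^E}\to\Gamma_k-\Gamma_K+\frac{q(k-K)\eta}{2}.$$
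All the assertions follow. ∎

### A.5. Proof of Corollary 3.5

For $k>K$, put $u=Q_k/Q_K\in(0,1)$ and $y=\kappa/Q_K=\kappa/(q\rho+m)$. Then
$$\Gamma_k-\Gamma_K=\log\frac kK+\frac q2\log u-\frac m2\log\frac{1+y/u}{1+y}.\tag{8}$$

(a) Here $S_\rho=I_r$. By (3) and Jensen's inequality, $u>(K/k)^{2/r}$. Since $(1+y/u)/(1+y)\le1/u$, expression (8) is at least $\log(k/K)+(r/2)\log u>0$.

(c) Here $\rho=0$, so $D_j(S_\rho)=D_j(I_m)$. As $k\to\infty$ we have $Q_k\to0$, which forces every $k_j$ in an optimal allocation to diverge. By (F2) and Jensen's inequality, equal allocation is asymptotically optimal, and $k^{2/m}Q_k$ has a finite positive limit. Therefore
$$\Gamma_k=\log k+\frac r2\log Q_k-\frac m2\log(Q_k+\kappa)=-\frac qm\log k+C+o(1)$$
for a constant $C$. For large $M$, all minimizers over $K\le k\le M$ exceed $(1-\epsilon)M$.

(b) We can write
$$D_j(S)=\inf_T\mathrm{tr}\{S\,E\,\mathrm{cov}(\xi\mid T)\},$$
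where $\xi\sim N(0,I_r)$ and $T$ ranges over functions of $\xi$ with at most $j$ values. So $D_j$ is concave in $S$. It is also invariant under coordinate permutations. Among diagonal matrices of trace one, it is therefore largest at $I_r/r$.

As $\gamma$ increases, $S_\rho/\mathrm{tr}\,S_\rho$ moves along a segment away from $I_r/r$. Each $D_j(S_\rho)/\mathrm{tr}\,S_\rho$ is thus nonincreasing in $\gamma$, and so is $u$. Meanwhile $y$ is strictly increasing in $\gamma$.

Expression (8) is increasing in $u$ and strictly decreasing in $y$. Hence it is strictly decreasing in $\gamma$, and it is continuous on $[0,\infty]$. It follows that $\eta_*$ is continuous and strictly increasing. It is negative at $\gamma=0$ by (a), and positive at $\gamma=\infty$ for large $M$ by the proof of (c). ∎

### A.6. Proof of Theorem 3.6

By Lemma A.1(a), values $k<K$ are selected with probability tending to zero.

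We claim that $v_j\ge v_2^{j-1}$ for all $j$. This is an equality for $j=1,2$. It holds for $j=3$ because $v_3\approx0.190$ and $v_2^2\approx0.132$. For $j\ge4$ it follows from $v_j\ge j^{-2}\ge v_2^{j-1}$.

By (4), for $k>K$ and every nonzero $S$,
$$\frac{Q_k(S)}{Q_K(S)}\ge\min_{\substack{k_1+\dots+k_K=k\\k_j\ge1}}\sum_jw_jv_2^{k_j-1}>v_2^{k-K}.$$
The last inequality is strict because $K\ge2$, and its gap does not depend on $S$. Lemma A.1(b) now gives consistency whenever $\beta\ge1/v_2=\pi/(\pi-2)$.

If $\beta v_2<1$, use the model of Section 4.3. There,
$$\frac{\beta^3CI_3(Y)}{\beta^2CI_2(Y)}\to\beta(1-2w/\pi),$$
which is less than one when $w$ is close enough to one. ∎
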